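# Approximating the Data-driven Maximum Sampling Interval of Event-triggered Systems Is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an efficient method can remove the conservatism of data-based stability conditions for sampled and event-triggered loops. The unknown plant is time-invariant with $n$ states and one input, the gain is given, and the sampling interval and delay are constant. We prove that it is NP-hard to distinguish two cases. In the first, every plant consistent with the data is stable for all sampling intervals and delays, even if the noise bound is multiplied by $2^n$. In the second, some consistent plant is not asymptotically stable at the sampling interval $\pi$. The result holds with a known input matrix, for periodic transmission and for a dynamic trigger on the control signal with any fixed thresholds below one. For periodic transmission, we also locate the gain margin that makes the first case recognizable. A margin of order $\ln n$ suffices in polynomial time, while $(\ln n)^\xi$ with $\xi<1$ does not, unless NP has quasi-polynomial algorithms. Finally, for periodic transmission with delays of at most one period, we give a test that is exact up to a fixed tolerance. It takes polynomial time when the sampling interval times the norms of the system matrices is bounded.

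## I. Introduction

The maximum sampling interval (MSI) measures how slowly a feedback loop may be sampled without losing stability. When no model is available, stability must hold for every plant that could have produced the measurements. Under a quadratic noise bound these plants form a matrix ellipsoid [1], which has led to data-based MSI bounds in continuous time [2] and in discrete time [3].

Wang, Sun, Berberich, Wang, Allgöwer, and Chen [4] extended this approach to delays and to a discrete-time version of the dynamic trigger of [5]. Their conditions are linear matrix inequalities (LMIs) built from a looped-functional [6]. They observe that the certified MSI grows when the input matrix is known, and they note that richer functionals would enlarge it further. This raises a natural question: *how close to the true MSI of the data can any efficient condition come?*

There is reason for optimism, because the ellipsoid is a single unstructured uncertainty block. For such a block, robust stability in purely continuous or purely discrete time is settled by the real stability radius formula [7]. The classical hardness results need structure, such as interval entries [8], [9], many blocks [10], repeated parameters [11], or many independent delays [12]; see [13] for a survey. On the other hand, Dullerud and Glover [14] showed that a sampler exposes a time-invariant perturbation at all aliased frequencies at once. To our knowledge, the complexity of the problem for one constant real block and a constant sampling interval has not been determined.

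The contributions concern single-input plants with a given gain, and are as follows.

- **c1)** It is NP-hard to distinguish an infinite MSI from an MSI of at most $\pi$, even when the first case tolerates $2^n$ times more noise. This holds with known or unknown input matrix, for periodic transmission and for the trigger of [4] applied to the control signal (Theorem 1).
- **c2)** For periodic transmission, the gain margin needed to certify stability efficiently for all sampling intervals and delays is $(\ln n)^{1-o(1)}$, unless NP has quasi-polynomial algorithms (Theorems 1 and 2).
- **c3)** For periodic transmission with delays of at most one period, a test with any fixed tolerance runs in polynomial time if the dynamics are not fast relative to the sampler (Theorem 3).

Section II describes the data, the trigger, and the decision problem. Section III contains the results and proofs. Section IV illustrates the mechanism, and Section V concludes.

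*Notation.* The imaginary unit is $\mathrm i$. The Euclidean, spectral, and $\ell_2$ norms are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the $H_\infty$ norm. The size of a largest independent set of a graph $\mathcal G$ is $\alpha(\mathcal G)$. Inputs to algorithms are rational numbers in binary. QP is the class of problems solvable in time $\exp((\ln N)^{O(1)})$ on inputs of length $N$.

## II. Preliminaries

### A. Data-based system representation

Consider
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R. \tag{1}$$
As in [2], [4], offline samples are collected in matrices $\dot X,X,U$ that satisfy $\dot X=AX+BU+W$ with $WW^T\preceq\bar w^2I$. Let $\Sigma_s(\bar w)$ be the set of all $[A\ B]$ consistent with these relations. If $B$ is known, let $\bar\Sigma_s(\bar w)$ be the subset with that input matrix. The symbol $\Sigma$ stands for either set.

**Assumption 1** (*Rich data*). The matrix $\mathcal Z=\mathrm{col}\{X,U\}$ has full row rank, and some member of $\Sigma$ satisfies the noise bound strictly.

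Completing the square gives
$$\Sigma=\{\hat\Theta+R_s^{1/2}\Delta\Psi^{1/2}:\|\Delta\|\le1\}$$
with rational $\hat\Theta$, $\Psi$, and $R_s\succ0$. Here $\Psi=(\mathcal Z\mathcal Z^T)^{-1}$ for unknown $B$, and $\Psi=\mathrm{diag}\{(XX^T)^{-1},0\}$ for known $B$.

**Lemma 1** (*Interpolation*). For real matrices $V,Y$, some $\Theta\in\Sigma$ satisfies $\Theta V=Y$ if and only if
$$(Y-\hat\Theta V)^TR_s^{-1}(Y-\hat\Theta V)\preceq V^T\Psi V.$$

*Proof.* The inequality says that $\Psi^{1/2}Vv\mapsto R_s^{-1/2}(Y-\hat\Theta V)v$ is a well-defined contraction. Such a map extends by zero on the orthogonal complement of its domain. ∎

### B. Dynamic event-triggering scheme

We use the scheme of [4] with triggering matrix $\Omega=K^TK$. Let $y_j=Kx(jh)$, and let $\hat y_j$ be the latest transmitted value. The input is
$$u(t)=\mu\hat y_j,\qquad t\in[jh+d,(j+1)h+d), \tag{2}$$
where $h>0$ and $d\ge0$. The factor $\mu$ equals one unless a gain margin is considered. Define
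$$\rho(y,v)=\sigma_1y^2+\sigma_2v^2-(v-y)^2.$$
We set $\hat y_0=y_0$. For $j\ge1$, the sample is transmitted, so that $\hat y_j=y_j$, if $\eta_j+\theta\rho(y_j,\hat y_{j-1})<0$. Otherwise $\hat y_j=\hat y_{j-1}$. The dynamic variable obeys
$$\eta_{j+1}=(1-\lambda)\eta_j+\rho(y_j,\hat y_j). \tag{3}$$

**Assumption 2** (*Trigger parameters*). The parameters are fixed, with $\sigma_1,\sigma_2\in[0,1)$, $\eta_0\ge0$, $\lambda,\theta>0$, and $1-\lambda-1/\theta\ge0$.

*Periodic transmission* is the case $\sigma_1=\sigma_2=\eta_0=0$, in which $\hat y_j=y_j$.

The loop is called *stable* if $x$ and $\eta$ tend to zero and $\sup_t\|x(t)\|$ is at most a constant times the size of the initial data. These data are $x(0)$, the inputs initially in transit, and $\sqrt{\eta_0}$.

Fix a rational $c$ with $0<c\le(1-\max\{\sigma_1,\sigma_2\})/2$. As in [4], induction gives $\eta_j\ge0$, because $\rho\ge-\eta_j/\theta$ without a transmission and $\rho\ge0$ with one. Summing (3) therefore gives $\sum_{j<J}\rho(y_j,\hat y_j)\ge-\eta_0$. Hence, on every horizon $0\le j<J$,
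$$\langle\hat y,y\rangle\ge c\left(\|y\|^2+\|\hat y\|^2\right)-\eta_0/2. \tag{4}$$

### C. Problem formulation

An instance consists of the data, $\bar w$, $K$, and possibly $B$. For a gain factor $\Gamma\ge1$ and a noise factor $\Upsilon\ge1$, consider two mutually exclusive cases.

- **S**$(\Gamma,\Upsilon)$: The loop is stable for every plant in $\Sigma(\Upsilon\bar w)$, all $h>0$, all $d\ge0$, and all $\mu\in[0,\Gamma]$.
- **U**: For some plant in $\Sigma(\bar w)$, the loop with $h=\pi$, $d=0$, and $\mu=1$ has a trajectory with $x(t)\not\to0$.

We rely on two published results.

**Lemma 2** (*Independent sets*, Khot, Minzer, and Safra [15], [16]). For every fixed integer $R_0\ge5$, it is NP-hard to distinguish graphs on $N$ vertices with $\alpha\ge N/4$ from those with $\alpha\le N/R_0$.

**Lemma 3** (*Few quadratics*, Grigoriev and Pasechnik [17, Thm. 1.2]). Let $F:\mathbb R^N\to\mathbb R^k$ have components of degree at most two, and let $p$ be a polynomial of degree $r$, all with integer coefficients. Whether $p\circ F$ has a real zero can be decided in time $(rN)^{O(k)}$ times a polynomial in the bit size.

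Lemma 3 also covers systems of equations and inequalities. Write $f\ge0$ as $f=v^2$, write $f>0$ as $fv^2=1$, and write $H\succeq0$ as $H=V^TV$. Then append the slack variables to $F$ and sum the squares of the equations.

## III. Main Results

### A. Model-based stability analysis

For Hurwitz $A$, let $L(s)=K(sI-A)^{-1}B$. For any stable, strictly proper $L$, let $L_{h,d}(z)$ be the transfer function from the held and delayed input to the output samples. The pulse response is continuous and decays exponentially, and its Fourier transform decays quadratically. Poisson summation thus gives the classical aliasing formula
$$L_{h,d}(e^{\mathrm i\phi})=\sum_{\ell\in\mathbb Z}L(\mathrm i\nu_\ell)\frac{1-e^{-\mathrm i\phi}}{\mathrm i\nu_\ell h}e^{-\mathrm i\nu_\ell d},\qquad \nu_\ell=\frac{\phi+2\pi\ell}{h}, \tag{5}$$
for $|\phi|\le\pi$. The factor multiplying $L(\mathrm i\nu_\ell)$ has modulus at most
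$$w_\ell=\min\{1,\ 2/(|\nu_\ell|h)\}.$$

**Lemma 4** (*Stability and instability under the trigger*). Let $A$ be Hurwitz.

(a) If $\mu\|L_{h,d}\|_\infty<c$, the loop is stable.

(b) Let $\mu=1$ and $d=0$. Suppose that
$$L_{h,0}(z)=-\gamma\frac{1-\varrho}{z+\varrho}+\mathcal E(z),$$
where $1/2\le\varrho<1$, $\gamma\ge4/c$, and $\|\mathcal E\|_\infty\le c/2$. Then some trajectory has $x(t)\not\to0$.

*Proof.* (a) Put $c'=\mu\|L_{h,d}\|_\infty$. On every horizon, $\|y\|\le c'\|\hat y\|+b$, where $b$ is the norm of the free response. By (4),
$$(c-c')\|\hat y\|^2\le b\|\hat y\|+\eta_0/2.$$
Thus $\hat y$ and $y$ have $\ell_2$ norms of order $b+\sqrt{\eta_0}$. Stability follows from (1) and (3).

(b) Write $u_j=\hat y_j$ for $j\ge0$. Let $x(0)$ be the state produced by the past input $u^-$ given by $u_{-1-i}=b(-\varrho)^i$, $i\ge0$. Let $y^\circ$ be the response of the first term of $L_{h,0}$, so that
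$$y^\circ_{j+1}=-\varrho y^\circ_j-\gamma(1-\varrho)u_j.$$
Then $|y_0^\circ|=\gamma b/(1+\varrho)$ and $(1-\varrho)\|u^-\|^2\le b^2$.

On the horizon $0\le j<J$, the difference $e=y-y^\circ$ satisfies $\|e\|^2\le\frac{c^2}4(\|u\|^2+\|u^-\|^2)$. Insert
$$\|y\|^2\ge\tfrac12\|y^\circ\|^2-\|e\|^2,\qquad \langle u,e\rangle\le\tfrac c2\|u\|^2+\tfrac1{2c}\|e\|^2$$
into (4). Since $c+1/(2c)\le1/c$, this gives
$$\langle u,y^\circ\rangle\ge\tfrac c2\|y^\circ\|^2-\tfrac c2\|u^-\|^2-\eta_0/2.$$
Square the recursion, sum over $j<J$, and use $\varrho\gamma c\ge2$ to obtain
$$\begin{aligned}(y^\circ_J)^2&\ge(y^\circ_0)^2+(1-\varrho)\left(2\varrho\gamma\langle u,y^\circ\rangle-2\|y^\circ\|^2\right)\\&\ge b^2(\gamma^2/4-\gamma/2)-\gamma\eta_0.\end{aligned}$$
Since $\gamma\ge8$, this bound is positive for large $b$, and it does not depend on $J$.

Suppose that $x(t)\to0$. If there are infinitely many transmissions, then $u_j\to0$. Otherwise $u_j$ is eventually constant, and dividing (4) by $J$ shows that the constant is zero. In both cases $y_j^\circ\to0$, a contradiction. ∎

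The next estimate is a tool. Its proof uses the arc-length argument of Spijker [18], in the form given in [19]. The constants are not optimized.

**Lemma 5** (*Aliasing estimate*). If $L$ is stable, strictly proper, and of degree at most $n$, then for all $h>0$ and $d\ge0$,
$$\|L_{h,d}\|_\infty\le\kappa_n\|L\|_\infty,\qquad\kappa_n:=23+6\ln(n+1).$$

*Proof.* Normalize $h=1$ and $\|L\|_\infty=1$. Put $r=n+1$ and
$$f(t)=\frac{L(\mathrm i(\phi+2\pi t))}{\phi+2\pi t}.$$
On $\{\operatorname{Im}t\le0,\ |t|\ge1\}$, this function is analytic, is $O(t^{-2})$, and satisfies $|f(t)|\le1/(\pi|t|)$.

On the real line, $\operatorname{Re}(e^{\mathrm i\psi}f)$ is constant or takes each value at most $2r$ times. Its variation on $|t|\ge t_0\ge1$ is therefore at most $4r/(\pi t_0)$. Averaging over $\psi$ gives
$$\int_{|t|\ge t_0}|f'(t)|\,dt\le2r/t_0. \tag{6}$$

Choose $\vartheta\equiv-d\pmod 1$ with $|\vartheta|\le1/2$. By (5),
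$$|L_{1,d}(e^{\mathrm i\phi})|\le1+2\Big|\sum_{\ell\ne0}f(\ell)e^{2\pi\mathrm i\ell\vartheta}\Big|.$$
The terms with $0<|\ell|\le r$ have total modulus at most $\frac2\pi(1+\ln r)$. For the others, define
$$I(\vartheta)=\int_{|t|\ge r+1/2}f(t)e^{2\pi\mathrm it\vartheta}dt.$$
Replace $f(t)$ by its value at the nearest integer. By (6), this changes $I(\vartheta)$ by at most one. It produces the remaining sum multiplied by $\sin(\pi\vartheta)/(\pi\vartheta)\ge2/\pi$. The remaining sum thus has modulus at most $\frac\pi2(|I(\vartheta)|+1)$.

For $\vartheta\le0$, moving the contour to the lower semicircle of radius $r+1/2$ gives $|I(\vartheta)|\le1$. For $\vartheta>0$,
$$I(\vartheta)=I(-\vartheta)+2\mathrm i\int_{|t|\ge r+1/2}f(t)\sin(2\pi\vartheta t)\,dt.$$
The part of the last integral with $|t|\le r/\vartheta$ is at most $\frac2\pi(1+\ln(2\pi r))$. By integration by parts and (6), the rest is at most $1/\pi+1/(\pi^2r)$. Thus $|I(\vartheta)|\le5.4+\frac4\pi\ln r$, and adding the bounds proves the claim. ∎

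### B. Hardness of data-based stability analysis

**Theorem 1** (*Hardness with known or unknown $B$*). Let Assumption 2 hold, and let $\Sigma$ be either $\Sigma_s$ or $\bar\Sigma_s$.

(a) For every constant $\Gamma\ge1$, it is NP-hard to distinguish **S**$(\Gamma,2^n)$ from **U**.

(b) For every $\xi\in(0,1)$, no polynomial-time algorithm distinguishes **S**$((\ln n)^\xi,2^n)$ from **U**, unless $\mathrm{NP}\subseteq\mathrm{QP}$.

Both statements hold on instances with $\mathcal Z=I$ in which every consistent plant is Hurwitz and has $\|L\|_\infty<1/25$.

The proof uses a bank of weak resonators whose frequencies are shifted by the unknown part of the plant. The sampler adds up the gains of resonators that alias to the same frequency. Instability therefore occurs when many shifts coincide.

The next lemma makes such coincidences hard to detect. Encoding independent sets by linear equations goes back to [20], and merging equations by linear combination is a standard device [21].

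**Lemma 6** (*Encoding*). Let $\mathcal G$ have $N\ge4$ vertices, and let $R\ge2$ be an integer. In time $(NR)^{O(\ln R)}$ one can construct affine forms
$$\tau_m(\delta)=\tau_m(0)+a_m^T\delta,\qquad m=1,\dots,M,\quad\delta\in\mathbb R^{2M-1},$$
with integer coefficients bounded by $M$, such that each vertex owns $M/N$ forms. Every $\delta$ determines an independent set $S(\delta)$, and the following hold.

(a) For all $\delta$ and $t\in\mathbb R$, at most $2M/R$ forms owned by vertices outside $S(\delta)$ satisfy $|\tau_m(\delta)-t|<1/4$.

(b) For some $\delta$ with entries $\pm1$, we have $|S(\delta)|=\alpha(\mathcal G)$, and all forms owned by $S(\delta)$ vanish.

*Proof.* Introduce one variable $\delta_{vw}=\delta_{wv}$ per edge. Let $\chi_v(\delta)\in\mathbb R^N$ have $w$-th entry $\delta_{vw}-\operatorname{sgn}(w-v)$ if $vw$ is an edge, and zero otherwise. Set
$$S(\delta)=\{v:\|\chi_v(\delta)\|<1\}.$$
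The two ends of an edge require opposite signs of its variable, so $S(\delta)$ is independent.

Take a four-wise independent family $\mathcal S\subset\{\pm1\}^N$ of polynomial size [22], and put $r=\lceil5\ln R\rceil$. Vertex $v$ owns the forms
$$\sum_{l=1}^rb_l\,s_l^T\chi_v(\delta),\qquad s_l\in\mathcal S,\quad b_l\in\{1,\dots,R\}.$$
Thus $M=N(R|\mathcal S|)^r$, and the coefficients are at most $NrR\le M$. Since $|\mathcal S|\ge N$, there are fewer than $M$ edges. Pad $\delta$ with unused coordinates.

For (a), fix $v\notin S(\delta)$ and choose one of its forms at random. We have $\mathbb E(s_l^T\chi_v)^2=\|\chi_v\|^2\ge1$ and $\mathbb E(s_l^T\chi_v)^4\le3\|\chi_v\|^4$. By the Paley–Zygmund inequality, $|s_l^T\chi_v|\ge1/2$ with probability at least $3/16$. This fails for every $l$ with probability at most $(13/16)^r\le1/R$.

If it holds for some $l$, fix all choices except $b_l$. At most one value of $b_l$ then places the form in $(t-1/4,t+1/4)$. The total probability is therefore at most $2/R$.

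For (b), take a largest independent set, and choose the sign of each edge variable as its endpoint in that set requires. The remaining signs are arbitrary. ∎

*Proof of Theorem 1.* Let $\beta\in(0,1)$ be rational, and let $R$ be an integer with
$$\Gamma_0:=c^2\beta R/81\ge1. \tag{7}$$
We construct an instance that satisfies **S**$(\Gamma_0,\Upsilon)$ for $\Sigma_s$ if $\alpha(\mathcal G)\le N/R$, and **U** for $\bar\Sigma_s$ if $\alpha(\mathcal G)\ge\beta N$. Since $\bar\Sigma_s\subseteq\Sigma_s$, this covers both choices of $\Sigma$. The integer $\Upsilon\ge1$ is arbitrary.

**Step 1: The instance.** Apply Lemma 6, and set
$$Q=R(\lceil\log_2M\rceil+5),\qquad n=2^{Q+1}M.$$
Partition $[2M,n)$ into the cells
$$\mathcal I_{q,m}=[\,2^q(M+m-1),\ 2^q(M+m)\,),\qquad1\le q\le Q,\quad 1\le m\le M.$$
Let $\mathcal K$ be the set of odd integers in $[2M,n)$. Give both $k$ and $-k$ the label $m(k)=m$ when $k\in\mathcal I_{q,m}$. Each cell contains $2^{q-1}$ odd integers, so
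$$\frac Q{4M}\le\sum_{k\in\mathcal K:\ m(k)=m}\frac1k\le\frac Q{2M}. \tag{8}$$

Write $O_*(\varepsilon^a)$ for a quantity of norm at most $(n\Upsilon)^C\varepsilon^a$, where $C$ is an absolute constant. Take $\varepsilon=(n\Upsilon)^{-C_0}$, where the absolute integer $C_0$ is much larger than the finitely many constants $C$ below. Put $\zeta=\varepsilon^5$.

The state is $\mathrm{col}\{x_1,x_2,x_3\}$. Here $x_1$ has one plane for each $k\in\mathcal K$, $x_2\in\mathbb R^{2M-1}$, and $x_3\in\mathbb R$, so the dimension is $n$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and let $\mathcal J=e_1e_2^T-e_2e_1^T$. Define
$$\begin{aligned}
\Lambda&=\mathrm{diag}\{(k\mathcal J)_{k\in\mathcal K},-I,-1\},&P_0&=\mathrm{diag}\{(\tau_{m(k)}(0)\mathcal J)_{k\in\mathcal K},0,0\},\\
D_1&=\mathrm{col}\{2e_1a_{m(k)}^T\}_{k\in\mathcal K},&E_1&=[e_2^T\ \cdots\ e_2^T],\\
D&=\mathrm{col}\{D_1,I,0\},&E&=[E_1\ \ 0\ \ 1],\\
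B_0&=\mathrm{col}\{e_1,\dots,e_1,0,0\},&K_0&=2\zeta[E_1\ \ 0\ \ 0].
\end{aligned}$$
Let $T_0x=\mathrm{col}\{x_1-D_1x_2,\ x_2,\ Ex\}$. Both $T_0$ and $T_0^{-1}$ are integer matrices of size $O_*(1)$. Since $E_1D_1=0$, we have $T_0D=\mathrm{col}\{0,I,0\}$.

With $T=\mathrm{diag}\{I,\varepsilon^3I,\varepsilon^{-3}\}T_0$ and $g=16/(c\beta Q)$, put
$$\hat A=T(\Lambda-\zeta I+\varepsilon^3P_0)T^{-1},\qquad\hat B=TB_0,\qquad K=gK_0T^{-1}.$$
The data are $\mathcal Z=I$, $\dot X=[\hat A\ \hat B]$, and $\bar w=n\varepsilon^9$. The known input matrix, if supplied, is $\hat B$. Assumption 1 holds, and $\Sigma_s(\Upsilon\bar w)$ consists of the plants
$$[A\ B]=[\hat A\ \hat B]+\varepsilon^9[\Delta\ \ \Delta_B],\qquad\|[\Delta\ \ \Delta_B]\|\le n\Upsilon.$$

**Step 2: Every consistent plant is a detuned resonator bank.** Let $\delta$ be the $(2,3)$ block of $\Delta$. We have
$$\varepsilon^6T^{-1}\Delta T=T_0^{-1}\,\mathrm{diag}\{\varepsilon^3I,I,\varepsilon^6\}\,\Delta\,\mathrm{diag}\{\varepsilon^3I,\varepsilon^6I,1\}\,T_0=D\delta E+O_*(\varepsilon^3).$$
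Consequently,
$$\tilde A:=T^{-1}AT=\Lambda-\zeta I+\varepsilon^3(P_0+D\delta E)+O_*(\varepsilon^6),\qquad T^{-1}B=B_0+O_*(\varepsilon^6).$$

The matrix $\Lambda$ is normal. For $k\in\pm\mathcal K$, its eigenvalue $\mathrm ik$ has the unit eigenvector $f_k=(e_1+\mathrm i\operatorname{sgn}(k)e_2)/\sqrt2$ in plane $|k|$. Direct calculation gives
$$f_k^*(P_0+D\delta E)f_k=\mathrm i\operatorname{sgn}(k)\tau_{m(k)}(\delta),\qquad K_0f_kf_k^*B_0=\mathrm i\operatorname{sgn}(k)\zeta.$$
Define
$$\omega_k=k+\operatorname{sgn}(k)\varepsilon^3\tau_{m(k)}(\delta),\qquad p_k=-\zeta+\mathrm i\omega_k.$$

Let $\operatorname{Re}s\ge0$, and choose $k\in\pm\mathcal K$ nearest to $\operatorname{Im}s$. All other eigenvalues of $\Lambda$ are at distance at least one from $s+\zeta$. Split $sI-\tilde A$ along $f_k$ and its orthogonal complement. The complementary block has an inverse of norm at most two, and the off-diagonal blocks are $O_*(\varepsilon^3)$.

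The scalar Schur complement is therefore $s-p_k+O_*(\varepsilon^6)$, which has modulus at least $\zeta/2$. Hence $A$ is Hurwitz, and block inversion gives
$$\zeta(sI-\tilde A)^{-1}=\frac\zeta{s-p_k}f_kf_k^*+O_*(\varepsilon).$$
For $k'\ne k$ we have $|\zeta/(s-p_{k'})|\le2\zeta$. It follows that
$$\|L/g-F\|_\infty=O_*(\varepsilon),\qquad F(s):=\sum_{k\in\pm\mathcal K}\frac{\mathrm i\operatorname{sgn}(k)\zeta}{s-p_k}. \tag{9}$$
In particular, $\|L\|_\infty\le2g\le32c/405<1/25$, by (7) and $Q\ge5R$. Lemma 5, applied with degree $2n$, also gives
$$\|L_{h,d}/g-F_{h,d}\|_\infty=O_*(\varepsilon)\quad\text{for all }h,d. \tag{10}$$

**Step 3: If $\alpha(\mathcal G)\le N/R$, all loops are stable.** We prove that
$$\|L_{h,d}\|_\infty\le5gQ/R\quad\text{for all }h,d. \tag{11}$$
Since $5g\Gamma_0Q/R=80c/81$, Lemma 4(a) then gives **S**$(\Gamma_0,\Upsilon)$.

First let $h\ge n$. The integral of $\zeta e^{p_kt}$ over an interval with left end $t_0\ge0$ has modulus at most $\zeta e^{-\zeta t_0}$, because $|p_k|\ge2$. The sampled pulse response of each term of $F$ thus has $\ell_1$ norm at most $2\zeta+1/h$. There are fewer than $n$ terms, so $\|F_{h,d}\|_\infty\le2$, and (11) follows from (10).

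Now let $h<n$, and fix $\phi$ in (5). Call $\ell$ a *hit* with label $m(k)$ if $|\nu_\ell-\omega_k|\le\varepsilon^4$. We have three bounds:

- $|F(\mathrm i\nu_\ell)|\le1+n\varepsilon$ at a hit;
- $|F(\mathrm i\nu_\ell)|\le n\varepsilon$ at any other index;
- $|F(\mathrm i\nu_\ell)|\le2n\zeta/|\nu_\ell|$ when $|\nu_\ell|\ge2n$.

At most $n^2$ indices have $|\nu_\ell|<2n$, and $\sum_{\ell\ne0}w_\ell/|\nu_\ell|\le h$. Hence
$$|F_{h,d}(e^{\mathrm i\phi})|\le\sum_{\text{hits}}w_\ell+O_*(\varepsilon). \tag{12}$$

The indices with $|\ell|\le2M$ have total weight at most
$$1+\frac4\pi\sum_{\ell=1}^{2M}\frac1{2\ell-1}\le4+\ln M.$$
Consider the hits with $\ell>2M$; those with $\ell<-2M$ are symmetric. Such a hit has $\nu_\ell h>4\pi M$, so its cell $\mathcal I_{q,m}$ satisfies $2^qh\ge2\pi$. This cell contains at most $2^qh/\pi$ of the points $\nu_\ell$, each of weight at most $2/(2^qMh)$. Each cell therefore carries weight at most $2/(\pi M)$.

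If these hits have distinct labels, their total weight is at most $2/\pi$.

Otherwise, two hits $\ell<\ell'$ share a label $m$. Their shifts cancel, so with $b=\ell'-\ell$ the number $2\pi b/h$ is within $2\varepsilon^4$ of an integer. Let $\ell''>2M$ be any hit, with label $m''$. Then
$$(\ell''-\ell)\frac{2\pi}h=\text{integer}+\varepsilon^3\big(\tau_{m''}(\delta)-\tau_m(\delta)\big)+e,\qquad|e|\le2\varepsilon^4.$$
Multiply by $b$, and note that all these indices lie in $[0,n^2]$. This shows that $b\varepsilon^3(\tau_{m''}-\tau_m)$ is within $4n^2\varepsilon^4$ of an integer. Since it is $O_*(\varepsilon^3)$, that integer is zero. Thus
$$|\tau_{m''}(\delta)-\tau_m(\delta)|\le4n^2\varepsilon<1/4.$$

By Lemma 6(a) and $|S(\delta)|\le N/R$, at most $3M/R$ labels occur. Each label has $Q$ cells, so the total weight is at most $6Q/(\pi R)$. This also bounds the weight in the case of distinct labels.

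Adding both signs in (12) and using (10), we get
$$\|L_{h,d}\|_\infty/g\le5+\ln M+\frac{12Q}{\pi R}\le\frac{5Q}R,$$
which is (11).

**Step 4: If $\alpha(\mathcal G)\ge\beta N$, one loop fails.** Take $\delta$ from Lemma 6(b). Set the other blocks of $\Delta$ to zero, and set $\Delta_B=0$. Since $\|\delta\|\le n$, this plant belongs to $\bar\Sigma_s(\bar w)$.

For $h=\pi$ and $d=0$, the discretization of $1/(s-p_k)$ is
$$\frac{e^{\pi p_k}-1}{p_k(z-e^{\pi p_k})}.$$
Because $k$ is odd, $e^{\pi p_k}=-\varrho e^{\mathrm i\phi_k}$ with $\varrho=e^{-\pi\zeta}$ and $\phi_k=\pi(\omega_k-k)$. Thus (10) gives, on the unit circle,
$$\frac{L_{\pi,0}(z)}g=-\sum_{k\in\pm\mathcal K}\frac2{\pi|k|}\,\frac{1-\varrho}{z+\varrho e^{\mathrm i\phi_k}}+O_*(\varepsilon). \tag{13}$$

Labels owned by $S(\delta)$ have $\phi_k=0$. By (8), their contribution to $L_{\pi,0}$ is $-\gamma(1-\varrho)/(z+\varrho)$ with
$$\gamma\ge g\beta Q/\pi\ge4/c.$$

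For the other labels, write $z=-e^{\mathrm i\phi}$ with $|\phi|\le\pi$. A term of (13) with $|\phi-\phi_k|\ge\pi\varepsilon^3/4$ is $O_*(\varepsilon^2)$. For each sign of $k$, Lemma 6(a) leaves at most $2M/R$ further labels. By (8), each contributes at most $Q/(\pi M)$ to (13). The remainder therefore satisfies
$$\|\mathcal E\|_\infty\le g\Big(\frac{4Q}{\pi R}+O_*(\varepsilon)\Big)\le\frac{32}{c\beta R}\le\frac c2.$$
Lemma 4(b) gives **U**.

**Step 5: Size of the reduction.** Take $\Upsilon=2^n$. The instance can be written down in time polynomial in $n$.

For (a), take $\beta=1/4$ and a constant $R$ with $\Gamma_0\ge\Gamma$. Then $M=N^{O(1)}$, $Q=O(\ln N)$, and $n=N^{O(1)}$. Lemma 2 proves the claim.

For (b), fix $R_0$ with $R_0/4>(3R_0)^\xi$. Take a graph with $N_0$ vertices from Lemma 2, and replace it by its $t$-th lexicographic power, where $t=\lceil\ln\ln N_0\rceil$. Independence numbers multiply under this product. We may therefore use
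$$N=N_0^t,\qquad R=R_0^t,\qquad\beta=4^{-t}.$$
Then $\ln M=O(t^2e^t)$ and $\ln n=O((3R_0)^t)$, so $n$ is quasi-polynomial in $N_0$. Moreover,
$$\Gamma_0=\frac{c^2}{81}(R_0/4)^t\ge(\ln n)^\xi$$
for large $N_0$. A polynomial-time algorithm would thus give $\mathrm{NP}\subseteq\mathrm{QP}$. ∎

**Remark 1** (*Unavoidable conservatism*). Consider any sound polynomial-time stability test, such as a polynomial-size LMI solved to polynomially many digits. Unless $\mathrm P=\mathrm{NP}$, it fails to certify $h\in[3,4]$, $d=0$ on infinitely many instances satisfying **S**$(\Gamma,2^n)$. It can therefore miss an infinite MSI, and it can underestimate the tolerable noise bound by a factor $2^n$. Plant-dependent functionals and knowledge of $B$ do not change this conclusion.

**Remark 2** (*Numerical precision*). The hardness does not rest on exponentially long numbers. With $\Upsilon=n$ in part (a), all numerators and denominators in the instance are polynomially bounded in $n$.

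### C. Tractable data-based conditions

The next result shows that, for periodic transmission, the range $\xi<1$ in Theorem 1(b) is essentially optimal.

**Theorem 2** (*A logarithmic margin suffices*). Let Assumption 1 hold, let transmission be periodic, and let $\Gamma>\kappa_n$ be rational. The condition
$$A\text{ is Hurwitz and }\|L\|_\infty\le1/\Gamma\quad\text{for all }[A\ B]\in\Sigma \tag{14}$$
can be decided in polynomial time. It follows from **S**$(\Gamma,1)$ and implies **S**$(1,1)$. In particular, it distinguishes **S**$(\Gamma,1)$ from **U**.

*Proof.* Under (14), Lemma 5 gives $\|L_{h,d}\|_\infty<1$. The small-gain theorem yields **S**$(1,1)$.

Assume **S**$(\Gamma,1)$. Taking $\mu=0$ shows that every $A$ is Hurwitz. Suppose that $|L(\mathrm i\omega)|>1/\Gamma$ for some plant and some $\omega>0$. By (5),
$$L_{h,d}(e^{\mathrm i\omega h})=L(\mathrm i\omega)e^{-\mathrm i\omega d}+O(h)$$
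uniformly in $d$, and the left side is continuous in $d$. For small $h$, it is therefore real and larger than $1/\Gamma$ at some $d$. Choosing $\mu$ as its reciprocal produces a sustained oscillation, a contradiction. Hence (14) holds.

To decide (14), first check that the center of $\Sigma$ is Hurwitz. Since $\Sigma$ is connected, it remains to exclude a plant, a frequency $\omega$, and a vector $v\in\mathbb C^n$ satisfying either
$$Av=\mathrm i\omega v,\quad\|v\|=1,\qquad\text{or}\qquad Av+B=\mathrm i\omega v,\quad|Kv|>1/\Gamma.$$
Apply Lemma 1 to the real and imaginary parts. This eliminates the plant in favor of a $2\times2$ matrix inequality. All conditions then have bounded degree in $\omega$ and in a bounded number of quadratic polynomials of $(\operatorname{Re}v,\operatorname{Im}v)$. Lemma 3 applies. ∎

If $\Gamma>\kappa_n/c$, condition (14) also certifies the event-triggered loop, by Lemma 4(a).

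The hard instances have modes far above the Nyquist frequency. We now treat plants whose speed is bounded relative to the sampler; they need not be open-loop stable. For $d\le h$, put $G(t)=\int_0^te^{As}ds$ and
$$\mathcal M(z)=zI-e^{Ah}-\big[G(h-d)+z^{-1}(G(h)-G(h-d))\big]BK.$$
The periodic loop is stable exactly when $\mathcal M(z)$ is nonsingular for all $|z|\ge1$.

**Theorem 3** (*Test with a prescribed tolerance*). Let Assumption 1 hold, and let transmission be periodic. Suppose that $\|A\|,\|BK\|\le\bar a$ on $\Sigma$. Let $0<\underline h\le\bar h$, $0\le\underline d\le\bar d\le\underline h$, and $\epsilon\in(0,1)$. Put
$$r=\lceil3\bar a\bar h+\log_2(8/\epsilon)\rceil.$$
There is a test with running time $(rn)^{O(r^2)}$ times a polynomial in the input size such that:

(a) if it accepts, the loop is stable for all plants in $\Sigma$ and all $(h,d)\in[\underline h,\bar h]\times[\underline d,\bar d]$;

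(b) if it rejects, $\mathcal M(z)$ has a singular value at most $\epsilon$ for some such plant, some such $(h,d)$, and some $|z|\ge1$.

*Proof.* Truncate the four power series in $\mathcal M$ after degree $r$ in the time variable, and call the result $\mathcal M_r$. For $|z|\ge1$,
$$\|\mathcal M-\mathcal M_r\|\le4\sum_{i>r}\frac{(\bar a\bar h)^i}{i!}\le4\cdot2^{-r}e^{2\bar a\bar h}\le\epsilon/2.$$
Reject exactly when $\|\mathcal M_r(z)v_0\|\le\epsilon/2$ for some admissible plant, $h$, $d$, $z$, and unit vector $v_0\in\mathbb C^n$. Properties (a) and (b) follow.

To carry out this test, introduce the vectors $v_i=A^iv_0$ and $v_i'=A^{i-1}BKv_0$, $1\le i\le r$, as unknowns. Their defining recursions have the form $[A\ B]V=Y$, where $V$ and $Y$ have $4r$ real columns that are linear in the unknowns. Lemma 1 eliminates the plant.

After multiplying the residual by $z$, all conditions have degree $O(r)$ in $h$, $d$, $\operatorname{Re}z$, $\operatorname{Im}z$, and $O(r^2)$ quadratic forms. Lemma 3 gives the stated running time. ∎

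**Remark 3** (*Scope*). Theorems 2 and 3 are complexity statements, and we do not propose the algorithm behind Lemma 3 as a practical replacement for LMIs. Theorem 1 is a worst-case result. It does not say that the conditions of [4] are inaccurate on low-order examples.

## IV. Example

**Example 1.** The mechanism of Theorem 1 is already visible with four states. Consider
$$L(s)=-0.7\sum_{\omega\in\{1,\,3+\tau\}}\frac{2\zeta\omega}{(s+\zeta)^2+\omega^2},\qquad|\tau|\le0.1,$$
with periodic transmission, $h=\pi$, and $d=0$. All limits below are taken as $\zeta\to0$.

We have $\|L\|_\infty\to0.7$ for every $\tau$. For small $\zeta$, continuous feedback is therefore stable with every constant delay.

For $\tau=\pm0.1$, the two resonators alias to different frequencies. The discretization used in Step 4 gives
$$\|L_{\pi,0}\|_\infty\to0.7\cdot\frac4\pi\approx0.89,$$
so both extreme plants are stable under sampling.

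For $\tau=0$, both resonators alias to $z=-1$, and
$$L_{\pi,0}(-1)\to0.7\cdot\frac4\pi\Big(1+\frac13\Big)\approx1.19.$$
Since $L_{\pi,0}(z)\to0$ as $z\to-\infty$, the closed loop has a real pole below $-1$. The instability is caused by a coincidence of aliased frequencies in the interior of the uncertainty set.

## V. Concluding Remarks

This paper showed that a sampler makes stability analysis over a data ellipsoid NP-hard, even with one input, a known input matrix, and a constant sampling interval. The obstruction persists under dynamic triggering of the control signal and under an exponential relaxation of the noise bound. For periodic transmission, a logarithmic gain margin over all sampling intervals and delays restores tractability. So does a bound on the speed of the dynamics relative to the sampler, for a fixed tolerance and delays of at most one period. All results concern a given gain. The complexity of co-designing the gain and the triggering matrix is not settled here.
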